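# First-Order Convergence of the Pressure, up to Logarithms, for a Class of Horizontal Linear Complementarity Problems in Lubrication

Claude

*Autonomous unpublished manuscript*

**Abstract** Finite differences turn the mass-conserving (Elrod–Adams) model of cavitation into a horizontal linear complementarity problem with column diagonally dominant matrices. We estimate the distance between its solution and that of the underlying free boundary problem. We consider the steady problem on a square, with sliding along a grid axis, zero boundary pressure, a positive conductivity of class $C^2$ and a Lipschitz film thickness that does not increase near the inlet. We prove that the pressure converges in $L^1$ with error $O(h|\log h|^{3/2})$, where $h$ is the mesh size. Nothing is assumed about the shape or the regularity of the cavitated region, and the power of $h$ cannot be improved. The proof rests on regularity estimates for the transposed column representative systems, which hold uniformly in the active set.

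**Keywords** Horizontal linear complementarity problem · Cavitation · Free boundary · Error estimate

**Mathematics Subject Classification** 65N15 · 35R35 · 76D08 · 90C33

## 1 Introduction

Horizontal linear complementarity problems (HLCPs) arise when the Elrod–Adams model [1] of a cavitating lubricant film is written in complementarity form [2] and discretized [3]. Mezzadri and Galligani [4] introduced projected Jacobi and Gauss–Seidel methods for HLCPs, analyzed them by means of column diagonal dominance and applied them to lubrication problems with up to 250,000 grid points.

The cost of these computations grows quickly as the grid is refined, so one needs to know how much accuracy a finer grid provides. In [4], accuracy is assessed by comparison with known solutions. Convergence analyses exist for the related dam problem [5,6] and for discretizations of the Elrod–Adams model [7]. We know, however, of no published rate for the two-dimensional scheme with variable film thickness. The difficulty is that the equation is elliptic in the full film and hyperbolic in the cavities. Where the film re-forms, both the pressure gradient and the liquid content jump across an unknown curve.

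The closest quantitative results concern monotone schemes for the Cauchy problem of degenerate convection–diffusion equations. There, Karlsen, Risebro and Storrøsten obtained the $L^1$ rates $1/3$ in one dimension [8] and $2/(19+d)$ in dimension $d$ [9]. Such estimates measure the conserved variable, and in that generality they cannot exceed the order $1/2$ [10].

We here prove that the pressure converges with order one, up to a logarithmic factor. The result holds for the steady problem on a square, with grid-aligned sliding, zero boundary pressure, a smooth conductivity and a Lipschitz film that does not diverge at the inlet. Column diagonal dominance by itself bounds the solutions of the transposed systems only in the maximum norm. Our main observation is that their differences in the sliding direction satisfy a second system with the sign structure of the original HLCP. This yields bounds on derivatives that do not depend on the cavities.

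Several ideas come from earlier work. Commutation with the derivative in the transport direction underlies the transformation of Baiocchi [11]. Error estimates by duality and one-sided bounds go back to Nessyahu and Tadmor [12]. Differentiating along a family of problems and testing with an adjoint solution is the method of Evans [13].

The problem and the main theorem are stated in Sect. 2. In Sect. 3, we connect a grid to its refinement through two families of HLCPs. The transposed systems are studied in Sect. 4, and the theorem is proved in Sect. 5. Its sharpness and its use are discussed in Sect. 6, and Sect. 7 concludes the paper.

## 2 The HLCP of Hydrodynamic Lubrication

Let $\Omega=\,]0,1[^2$, with sliding in the direction of increasing $x$. The scaled Elrod–Adams problem is

$$\nabla\cdot(k\nabla p^*)=\partial_x(H-q^*),\qquad p^*\ge0,\quad q^*\ge0,\quad p^*q^*=0. \tag{1}$$

Here $p^*$ is the pressure, $H$ is the film thickness and $q^*/H$ is the void fraction. In lubrication $k=H^3$, but we do not need this relation. Throughout, we assume:

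**(A)** $k\in C^2(\overline\Omega)$ is positive, $H$ is Lipschitz, and there is $a\in\,]0,1[$ such that $H$ is nonincreasing in $x$ for $0\le x\le a$.

A *weak solution* is a pair $(p^*,q^*)\in H^1_0(\Omega)\times L^\infty(\Omega)$ which satisfies (1), with the equation in the sense of distributions, and such that $q^*=0$ on some strip $0<x<a'$.

Let $n\ge2$, $h=1/n$ and $L=\log(1/h)$. Vectors are indexed by the interior nodes and extended by zero to the boundary. Let $k_{ij}$ and $k'_{ij}$ be the values of $k$ at $((i+\frac12)h,jh)$ and $(ih,(j+\frac12)h)$, and let $H_{ij}=H(ih,jh)$. The five-point upwind scheme is

$$h(G_{i-1,j}-G_{ij})+k'_{i,j-1}(p_{ij}-p_{i,j-1})+k'_{ij}(p_{ij}-p_{i,j+1})=0,$$

where $G_{ij}=k_{ij}(p_{i+1,j}-p_{ij})/h+q_{ij}-H_{ij}$. With complementarity, it reads

$$Ap-Bq=c,\qquad p\ge0,\quad q\ge0,\quad p^{\mathrm T}q=0, \tag{2}$$

where $A$ is the five-point matrix, $(Bq)_{ij}=h(q_{ij}-q_{i-1,j})$ and $c_{ij}=h(H_{i-1,j}-H_{ij})$. We call a pair *complementary* if it satisfies the last three conditions in (2).

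Cut all grid squares along parallel diagonals. Let $T_{ij}$ be the union of the triangles containing the edge from $(i,j)$ to $(i+1,j)$. We denote by $p_h$ the piecewise linear interpolant of $p$, and by $q_h$ the function equal to $q_{ij}$ on $T_{ij}$.

**Theorem 2.1** *Assume (A). Then (1) has a unique weak solution $(p^*,q^*)$ and (2) has a unique solution $(p,q)$. There is a constant $C$, depending only on $k$, $H$ and $a$, such that the following hold for all $n\ge2$.*

*(i) The pressure satisfies*
$$\|p_h-p^*\|_{L^1(\Omega)}\le C\,h\,|\log h|^{3/2}.$$

*(ii) Every complementary pair $(\tilde p,\tilde q)$ satisfies*
$$\|\tilde p_h-p^*\|_{L^1(\Omega)}\le C\left(h|\log h|^{3/2}+\|A\tilde p-B\tilde q-c\|_1\right).$$

*(iii) If $\gamma\in C^2(\overline\Omega)$ vanishes for $y=0$ and $y=1$, then*
$$\Big|\int_\Omega\gamma\,(q_h-q^*)\Big|\le C\,h\,|\log h|^{3/2}\|\gamma\|_{C^2}.$$

Well-posedness is known for related boundary conditions (see, e.g., [14]). We include a proof in order to identify the limit. In what follows we may take $n$ large.

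## 3 Two Families of Deformed Problems

For $0\le s<1$, consider the following parameters.

| Family | $m$ | $\varrho$ | $\ell_i$ | $\alpha_j$ |
|---|---|---|---|---|
| X ($n$ even, or $s=0$) | $n$ | $1$ | $h(1+(-1)^is)$ | $h$ |
| Y | $2n$ | $2$ | $h$ | $\frac h2(1+(-1)^js)$ |

The node $(i,j)$, with $0\le i\le n$ and $0\le j\le m$, is placed at $x_i=\ell_0+\dots+\ell_{i-1}$, $y_j=j/m$. We set
$$Dv_{ij}=\frac{v_{i+1,j}-v_{ij}}{\ell_i},\qquad \delta v_{ij}=v_{i,j+1}-v_{ij},\qquad \kappa_{ij}=k(x_i,y_j),\qquad H_{ij}=H(ih,y_j).$$

For a grid edge $e$, let $|e|$ be its length, $k_e$ the value of $k$ at its midpoint and $[v]_e$ the increment of $v$ along it. The edge from $(i,j)$ to $(i+1,j)$ has weight $w_e=\alpha_j/\ell_i$, and we write $k_{ij}=k_e$. The edge from $(i,j)$ to $(i,j+1)$ has weight $w_e=\varrho$, and we write $k'_{ij}=\varrho k_e$. Define

$$\begin{aligned}(\Lambda v)_{ij}&=k'_{i,j-1}\delta v_{i,j-1}-k'_{ij}\delta v_{ij},\\ (Av)_{ij}&=\alpha_j(k_{i-1,j}Dv_{i-1,j}-k_{ij}Dv_{ij})+(\Lambda v)_{ij},\\ (Bv)_{ij}&=\alpha_j(v_{ij}-v_{i-1,j}),\qquad c_{ij}=\alpha_j(H_{i-1,j}-H_{ij}).\end{aligned}$$

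We study (2) with these data. The scheme of Sect. 2 is family X with $s=0$. As $s\to1$, family X removes every second column of the grid, and family Y removes every second row. All constants $C$, and those implicit in $O(\cdot)$, are independent of $h$ and $s$.

Let $A_0$ be the matrix $A$ for $k\equiv1$, and let $\|v\|_E^2=\sum_ew_e[v]_e^2$. This quantity is comparable to $v^{\mathrm T}Av$. We have

$$\sum_e[v]_e^2\le C\|v\|_E^2,\qquad \sum_e|[v]_e|\le \frac Ch\|v\|_E. \tag{3}$$

Indeed, only the odd rows of family Y have small weights, and each of their edges can be bypassed through an adjacent row. Moreover,

$$|(Av-\kappa A_0v)_{ij}|\le C\sum_{e\ni(i,j)}w_e|e|\,|[v]_e|,\qquad \sum_{e\ni(i,j)}w_e|e|^2\le Ch^2. \tag{4}$$

For a diagonal matrix $\Theta$ with entries $\theta_{ij}\in[0,1]$, put $J=A\Theta+B(I-\Theta)$.

**Lemma 3.1** *Every such $J$ is a nonsingular M-matrix. If $J^{\mathrm T}\phi=\Theta f+(I-\Theta)f'$, with $|f_{ij}|\le\mu h^2$ and $|f'_{ij}|\le\mu\alpha_j\ell_i$, then $|\phi_{ij}|\le C\mu(1-x_i)$.*

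*Proof* At the interior nodes, define
$$\Psi^+_{ij}=\sum_{r=i}^{n-1}\ell_re^{Mrh},\qquad \Psi^-_{ij}=\sum_{r=0}^{i-1}\ell_re^{M(1-rh)}.$$
We have $|k_{ij}-k_{i-1,j}|\le Ch$, and replacing nonnegative boundary values by zero can only increase $A\Psi^\pm$. Hence, for a large constant $M$,

$$(A\Psi^\pm)_{ij}\ge h\alpha_j,\qquad (B^{\mathrm T}\Psi^+)_{ij}\ge\alpha_j\ell_i. \tag{5}$$

Thus $J^{\mathrm T}$ is a Z-matrix with $J^{\mathrm T}\Psi^+>0$, which proves the first claim. In family X, comparison gives $|\phi|\le\mu\Psi^+$.

In family Y, let $o$ be the indicator of the odd rows. Then $B^{\mathrm T}o\ge0$, while $Ao\ge1/C$ on odd rows and $Ao\ge-C$ on even rows. For a large constant $M'$, the vector $M'\Psi^++h^2o$ is therefore mapped by $A$ to a vector with entries at least $h^2/C$. We use it in place of $\Psi^+$. □

In particular, $\{A,B\}$ has the column $\mathcal W$-property, so (2) has a unique solution [15, Theorem 2].

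Given two complementary pairs, put $u=p-q$ and $\tilde u=\tilde p-\tilde q$. There is a $\Theta$ such that $p-\tilde p=\Theta(u-\tilde u)$ and $\tilde q-q=(I-\Theta)(u-\tilde u)$. We can take $\theta_{ij}=1$ wherever $q_{ij}=\tilde q_{ij}=0$. If $J^{\mathrm T}\phi=\Theta f$, then

$$f^{\mathrm T}(p-\tilde p)=\phi^{\mathrm T}\big(A(p-\tilde p)-B(q-\tilde q)\big). \tag{6}$$

When $(p,q)$ solves (2), Lemma 3.1 thus yields

$$h^2\|p-\tilde p\|_1\le C\|A\tilde p-B\tilde q-c\|_1. \tag{7}$$

**Lemma 3.2** *The solution of (2) has the following properties.*

*(a) $q_{ij}-q_{i-1,j}\le Ch$ and $0\le q\le C$. Moreover, $q_{ij}=0$ for $ih\le a$.*

*(b) $p_{ij}\le C\min\{x_i,1-x_i\}$ and $\|p\|_E\le C$. If $W_e$ denotes $h^2$ plus the sum of the values of $p$ at the ends of $e$, then*
$$\sum_e w_e[p]_e^2/W_e\le CL. \tag{8}$$

*(c) If $q_{ij}=0$, then $Ap\ge-Ch\alpha_j$ at those of the nodes $(i+1,j)$ and $(i+2,j)$ that are interior.*

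*Proof* If $q_{ij}>0$, then $p_{ij}=0$, so $(Ap)_{ij}\le0$ and $(Bq)_{ij}\le-c_{ij}$. If $q_{ij}=0$, then $(Bq)_{ij}\le0$. In both cases,
$$q_{ij}-q_{i-1,j}\le\max\{0,H_{ij}-H_{i-1,j}\},$$
which gives (a). Part (c) follows from (a) and $Ap=c+Bq$.

The same identity gives $(Ap)_{ij}\le Ch\alpha_j$ everywhere. By (5), $p\le C\Psi^\pm$, and multiplication by $p$ bounds $\|p\|_E$. Multiplying instead by $\log(1+p/h^2)\in[0,CL]$ gives (8), because $[p]_e[\log(p+h^2)]_e\ge[p]_e^2/W_e$. □

## 4 Regularity of the Transposed Systems

In this section, $\theta_{ij}=1$ whenever $ih\le a$. Given a vector $g$, let $\phi$ solve

$$J^{\mathrm T}\phi=\Theta f,\qquad f_{ij}=h\alpha_j\kappa_{ij}g_{ij}. \tag{9}$$

Set $\eta=D\phi$, $\omega_{ij}=k_{ij}\eta_{ij}$ and $z=A\phi-f$. At the interior nodes,

$$\theta_{ij}z_{ij}=(1-\theta_{ij})\alpha_j\ell_i\eta_{ij},\qquad (\Lambda\phi)_{ij}=z_{ij}+\alpha_j(\omega_{ij}-\omega_{i-1,j})+f_{ij}. \tag{10}$$

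In particular, $z_{ij}\eta_{ij}\ge0$. We first treat data of bounded variation in $x$, measured by $V(g)=h\sum_{i,j}|g_{i+1,j}-g_{ij}|$.

**Lemma 4.1** *Uniformly in $\Theta$,*
$$\|\phi\|_E^2\le C\|\phi\|_\infty\big(V(g)+\|g\|_\infty\big).$$

*Proof* For $1\le i\le n-1$, put
$$X_{ij}=\frac{z_{ij}+\alpha_j(\omega_{ij}-\omega_{i-1,j})}{\kappa_{ij}},\qquad \bar X_{ij}=\frac{|z_{ij}|+\alpha_j(|\omega_{ij}|-|\omega_{i-1,j}|)}{\kappa_{ij}},$$
and let $X_{nj}=\bar X_{nj}=0$. By (10), for $1\le i\le n$,
$$X_{ij}+h\alpha_jg_{ij}=\sum_\pm b^\pm_{ij}(\phi_{ij}-\phi_{i,j\pm1}),\qquad b^\pm_{ij}=\varrho\,\frac{k(x_i,y_j\pm\frac1{2m})}{k(x_i,y_j)}.$$
Since $k\in C^2$, each of $b^\pm$ changes by $O(h^2)$ between adjacent nodes. Subtracting the equations of columns $i$ and $i+1$ and using (3), we find

$$X_{ij}-X_{i+1,j}+\ell_i\sum_\pm b^\pm_{i+1,j}(\eta_{ij}-\eta_{i,j\pm1})=r_{ij},\qquad \|r\|_1\le ChN, \tag{11}$$

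where $N=V(g)+\|\phi\|_E$.

We now argue as in Kato's inequality. Since $z_{ij}\eta_{ij}\ge0$, there is $\sigma=\pm1$ with $\sigma z_{ij}=|z_{ij}|$ and $\sigma\eta_{ij}=|\eta_{ij}|$. Then $\sigma X_{ij}\ge\bar X_{ij}$ and $\sigma X_{i+1,j}\le\bar X_{i+1,j}$. Multiplying (11) by $\sigma$ gives
$$\bar X_{ij}-\bar X_{i+1,j}+\ell_i\sum_\pm b^\pm_{i+1,j}(|\eta_{ij}|-|\eta_{i,j\pm1}|)\le|r_{ij}|.$$

After summation in $j$, the last term on the left is at least $-Ch^2\sum_j\ell_i|\eta_{ij}|$. Summing also from a given column to the outlet and using (3), we obtain
$$\sum_j\bar X_{ij}\le ChN\qquad(1\le i\le n-1).$$

Multiply this inequality by $x_i$ and sum by parts in $i$. The factor $x_i/\kappa_{ij}$ vanishes at $i=0$ and has increments $O(\ell_i)$. The boundary term containing $|\omega_{n-1,j}|$ is nonnegative and can be dropped. Hence
$$\sum_{i,j}x_i|z_{ij}|\le CN+C\sum_{i,j}\alpha_j\ell_i|\eta_{ij}|\le CN.$$

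Since $z_{ij}=0$ for $ih\le a$ and $x_i\ge ih$, we get $\|A\phi\|_1\le C(N+\|g\|_\infty)$. Therefore,
$$\|\phi\|_E^2\le C\phi^{\mathrm T}A\phi\le C\|\phi\|_\infty\big(V(g)+\|g\|_\infty+\|\phi\|_E\big).$$
We absorb the last term and use $\|\phi\|_\infty\le C\|g\|_\infty$, which follows from Lemma 3.1. □

To treat bounded data, we split them into scales. This requires a gradient bound, which we prove by the classical two-point maximum principle. Let $(\mathcal Dv)_{ij}=(A_0v)_{ij}/(h\alpha_j)$.

**Lemma 4.2** *If $\|g\|_\infty\le1$, $\lambda\ge h$ and $v+\lambda^2\mathcal Dv=g$, then $\|v\|_\infty\le1$ and $|[v]_e|\le17|e|/\lambda$ on every edge.*

*Proof* The maximum principle gives $|v|\le1$, so $|\mathcal Dv|\le2/\lambda^2$. We can write $\mathcal D=\mathcal D_x+\mathcal D_y$, where each operator acts on one index and has coefficients independent of the other. Both annihilate affine functions, while $\mathcal D_xx^2=-2$ and $\mathcal D_yy^2\le-1$.

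Let $\beta(t)=17t/\lambda-5t^2/\lambda^2$, and consider
$$\pm(v_{ij}-v_{i'j})-\beta(x_i-x_{i'})\qquad\text{for }0\le x_i-x_{i'}\le3\lambda.$$
This function is nonpositive if $i=i'$, if $x_i-x_{i'}\ge\lambda$, or if both nodes are on the boundary. Thus, at a positive maximum, $j$ and at least one of $i,i'$ are interior. Moving an interior index by one step does not leave the set considered.

At such a maximum, apply $\mathcal D_y$ in $j$ and $\mathcal D_x$ in each interior index among $i,i'$. The sum is nonnegative, yet it is at most $(4-5)/\lambda^2$. This contradiction proves the bound on horizontal edges. Exchanging the two directions proves it on vertical edges. □

**Lemma 4.3** *Uniformly in $\Theta$, the solution of (9) satisfies $\|\phi\|_E\le CL\|g\|_\infty$.*

*Proof* Assume $\|g\|_\infty\le1$. Let $\lambda_r=2^rh$ for $0\le r\le r_*$, where $1\le\lambda_{r_*}<2$, and let $v_r$ be given by Lemma 4.2 with $\lambda=\lambda_r$. With $v_{-1}=g$ and $\lambda_{-1}=0$, put
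$$g_r=v_{r-1}-v_r,\qquad \chi_r=\lambda_r^2v_r-\lambda_{r-1}^2v_{r-1}.$$
Then $g=v_{r_*}+\sum_rg_r$ and $g_r=\mathcal D\chi_r$. Moreover,
$$|g_r|\le2,\qquad V(g_r)\le C/\lambda_r,\qquad|\chi_r|\le C\lambda_r^2,\qquad|[\chi_r]_e|\le C\lambda_r|e|.$$

Let $\phi_r$ solve (9) with datum $g_r$. Then
$$J^{\mathrm T}(\phi_r-\chi_r)=\Theta(\kappa A_0\chi_r-A\chi_r)-(I-\Theta)B^{\mathrm T}\chi_r.$$
By (4), Lemma 3.1 applies with $\mu=C\lambda_r$, so $\|\phi_r\|_\infty\le C\lambda_r$. Lemma 4.1 now gives $\|\phi_r\|_E\le C$. It gives the same bound for the datum $v_{r_*}$, since $V(v_{r_*})\le C$. There are $O(L)$ terms. □

We finally let $J$ be the column representative matrix of the solution itself. In this case, differences of $\eta$ can be controlled with the pressure as a weight.

**Lemma 4.4** *Let $(p,q)$ solve (2). Set $\theta_{ij}=1$ if $q_{ij}=0$ and $\theta_{ij}=0$ otherwise, and let $\|g\|_\infty\le1$. Then*

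$$h^2\sum\eta_{ij}^2+\sum(\delta\phi_{ij})^2\le CL^2,\qquad|\eta_{ij}|\le C\ \text{ for }i\in\{0,n-2,n-1\}. \tag{12}$$

*Moreover, for $v=\omega$ and for $v=\eta$,*

$$\begin{aligned}&\sum_{i=1}^{n-1}\sum_j\alpha_j(p_{ij}+p_{i+1,j}+h^2)(v_{ij}-v_{i-1,j})^2\\&\qquad+\sum_{i=0}^{n-1}\sum_j\ell_i(p_{i+1,j}+p_{i+1,j+1}+h^2)(\delta v_{ij})^2\le ChL^2.\end{aligned} \tag{13}$$

*Proof* By Lemma 3.2(a), $\theta_{ij}=1$ for $ih\le a$. By (10), $z=0$ where $q=0$, and $\eta=0$ where $q>0$.

*Step 1: proof of (12).* Lemma 4.3 and (3) bound all terms of the sums, except the $\eta_{ij}$ with $i$ odd in family X. For these, either $\eta_{ij}=0$ or
$$h\omega_{ij}=h\omega_{i-1,j}+(\Lambda\phi)_{ij}-f_{ij},$$
so they are controlled by the others.

Lemma 3.1 gives $|\phi_{ij}|\le C(1-x_i)$. On the strip $ih\le a$ we have $A\phi=f$, and comparison with $C\Psi^-$ gives $|\phi_{ij}|\le Cx_i$. Since $\ell_{n-2}\ge h$, the pointwise bound follows.

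*Step 2: an identity.* Let $\bar p=1+\max p$, and define
$$\pi=p(2\bar p-p),\qquad P_{ij}=\pi_{i+1,j}+\pi_{i+2,j}\quad(0\le i\le n-1),$$
with $\pi_{n+1,j}=0$. Notice that $2p\le\pi\le Cp$ and $|[\pi]_e|\le C|[p]_e|$.

We regard $P$ and $\omega$ as functions on an auxiliary grid with vertices $0\le i\le n-1$, $0\le j\le m$. Its horizontal edges have weight $\nu=\alpha_j$, and its vertical edges have weight $\nu=\varrho\ell_i$. Let $\mathcal L$ be its positive semidefinite graph Laplacian. On its edges, $[\cdot]$ denotes the increment and $\{\cdot\}$ the mean of the two end values.

The regularity of $k$ gives
$$k'_{i+1,j}\delta\phi_{i+1,j}-k'_{ij}\delta\phi_{ij}=\varrho\ell_i(\delta\omega_{ij}+R),\qquad|R|\le C\big(h|\eta_{ij}|+h|\eta_{i,j+1}|+|\delta\phi_{ij}|\big).$$
This defines $R$ on vertical edges. On the edge from $(i-1,j)$ to $(i,j)$, put $R=f_{ij}/\alpha_j=O(h)$. By (12), $\sum\nu R^2\le ChL^2$.

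Subtract the second equations (10) of columns $i$ and $i+1$, reading both sides as zero in columns $0$ and $n$. Multiply by $P_{ij}\omega_{ij}$ and sum by parts. Since $\omega_{ij}z_{ij}=0$,
$$\sum\nu([\omega]+R)[P\omega]=\sum P_{ij}\omega_{ij}z_{i+1,j}.$$
Using $[P\omega]=\{P\}[\omega]+\{\omega\}[P]$ and setting $S=\sum\nu\{P\}[\omega]^2$, we obtain

$$S+\frac12\sum\omega^2\mathcal LP=\sum P_{ij}\omega_{ij}z_{i+1,j}-\sum\nu R\{P\}[\omega]-\sum\nu R\{\omega\}[P]. \tag{14}$$

*Step 3: the term $\mathcal LP$.* Let $\Gamma_{ij}=\sum_{e\ni(i,j)}w_e[p]_e^2$, so that $A_0\pi=2(\bar p-p)A_0p+\Gamma$. Wherever $Ap\ge-Ch^2$, (4) gives $A_0p\ge-Ch^2-Ch\Gamma^{1/2}$, and hence $A_0\pi\ge\Gamma/2-Ch^2$.

Since $\ell_{i+2}=\ell_i$, a direct computation shows that
$$(\mathcal LP)_{ij}=\ell_i\big((A_0\pi)_{i+1,j}+(A_0\pi)_{i+2,j}\big)$$
for $1\le i\le n-3$ and interior $j$. If $\omega_{ij}\ne0$, then $q_{ij}=0$ and Lemma 3.2(c) applies. In these columns, therefore,

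$$\omega_{ij}^2(\mathcal LP)_{ij}\ge\tfrac12\ell_i\omega_{ij}^2(\Gamma_{i+1,j}+\Gamma_{i+2,j})-Ch^3\omega_{ij}^2. \tag{15}$$

In the three remaining columns $\omega=O(1)$, and $P=O(h)$ there and in the adjacent columns. Their total contribution to $\sum\omega^2\mathcal LP$ is $O(h)$.

*Step 4: the right-hand side of (14).* A nonzero term of the first sum has $q_{ij}=0$ and $p_{i+1,j}=0$. Lemma 3.2(c) then gives $(\alpha_j/\ell_{i+1})p_{i+2,j}\le Ch\alpha_j$, so $P_{ij}\le Ch^2$. By (10) and (12), $\sum z^2\le CL^2$. Hence the first sum is $O(hL^2)$.

The second sum is at most $S/2+ChL^2$ in absolute value.

In the third sum, horizontal edges contribute at most $Ch^2\sum|\{\omega\}||[P]|\le ChL$, by (3) and (12). By Young's inequality, vertical edges contribute at most
$$\frac14\sum_{i=1}^{n-3}\sum_j\ell_i\omega_{ij}^2(\Gamma_{i+1,j}+\Gamma_{i+2,j})+ChL^2,$$
where the three remaining columns are treated as in Step 3. The first term is absorbed by (15).

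We conclude that $S\le ChL^2$. Since $\pi\ge2p$ and $h^3\sum\omega^2\le ChL^2$, this proves (13) for $\omega$. The case $v=\eta$ follows because $|[\eta]|\le C|[\omega]|+Ch\{|\eta|\}$. □

## 5 Convergence of the Discrete Solutions

Let $(p(s),q(s))$ be the solution of (2) in one of the two families.

**Proposition 5.1** *Let $|f_{ij}|\le h^2$, with $f=0$ on odd rows in the case of family Y. Then $|f^{\mathrm T}(p(s)-p(0))|\le ChL^{3/2}$ for $0\le s<1$.*

*Proof* For fixed $h$, the matrices $J^{-1}$ are uniformly bounded when $s$ ranges in a compact subset of $[0,1[$. Thus $u=p-q$ is locally Lipschitz in $s$. For almost every $s$, we have $\dot p=\Theta\dot u$ and $\dot q=-(I-\Theta)\dot u$, with $\Theta$ as in Lemma 4.4.

Let $J^{\mathrm T}\phi=\Theta f$, which is (9) with $|g|\le C$. Differentiating (2) gives
$$f^{\mathrm T}\dot p=-T,\qquad T=\phi^{\mathrm T}(\dot Ap-\dot Bq-\dot c).$$
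It suffices to prove the integrable bound

$$|T|\le ChL^{3/2}(1-s)^{-1/2}. \tag{16}$$

Put $K_{ij}=k_{ij}Dp_{ij}+q_{ij}$. Then $T$ is the derivative in $s$, at fixed $\phi,p,q$, of
$$\sum\alpha_j(\phi_{i+1,j}-\phi_{ij})(K_{ij}-H_{ij})+\sum k'_{ij}\,\delta\phi_{ij}\,\delta p_{ij}.$$
We use below that $q_{ij}\eta_{ij}=0$.

*Family X.* The derivatives of $k_{ij}$ and $k'_{ij}$ are $O(h)$ and contribute at most $Ch\|\phi\|_E\|p\|_E\le ChL$. The derivative of $\ell_i$ contributes
$$-h^2\sum(-1)^i\eta_{ij}K_{ij}=h^2\sum_{i\text{ odd}}\sum_j\Big(K_{ij}(\eta_{ij}-\eta_{i-1,j})+\eta_{i-1,j}(K_{ij}-K_{i-1,j})\Big).$$

By (2), $h(K_{ij}-K_{i-1,j})=(\Lambda p)_{ij}+O(h^2)$. Also, $q_{ij}\le Ch$ whenever $\eta_{i-1,j}\ne0$, by Lemma 3.2(a). Summing by parts in $j$ and using (12), we find
$$|T|\le Ch^2\sum_{i=1}^{n-1}\sum_j|Dp_{ij}||\eta_{ij}-\eta_{i-1,j}|+Ch\sum_{i=1}^{n-1}\sum_j|\delta p_{ij}||\delta\eta_{i-1,j}|+ChL.$$
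Apply the Cauchy–Schwarz inequality to both sums, with the weight $W_e$ of the edge on which $p$ is differenced. Since $\ell_i\ge(1-s)h$, (8) and (13) give (16).

*Family Y.* Only $\alpha_j$ varies, so
$$T=\frac{h^2}2\sum(-1)^j(\omega Dp-\eta H)_{ij}=-\frac{h^2}2\sum_{j\text{ even}}\sum_i\delta(\omega Dp-\eta H)_{ij},$$
where $0\le j\le m-2$ in the last sum. We write
$$\delta(\eta H)_{ij}=\eta_{ij}\delta H_{ij}+H_{i,j+1}D\delta\phi_{ij},\qquad \delta(\omega Dp)_{ij}=Dp_{ij}\,\delta\omega_{ij}+\omega_{i,j+1}D\delta p_{ij},$$
and sum the last term of each identity by parts in $i$.

By (12), the terms containing $H$ contribute $O(hL)$. The other terms with $i=n-1$ contribute $O(h)$, by (12) and Lemma 3.2(b). Hence

$$|T|\le Ch\sum_{j\text{ even}}\left(\sum_{i=0}^{n-2}|p_{i+1,j}-p_{ij}||\delta\omega_{ij}|+\sum_{i=1}^{n-2}|\delta p_{ij}||\omega_{i,j+1}-\omega_{i-1,j+1}|\right)+ChL. \tag{17}$$

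It remains to compare the weights of (8) and (13). In family Y all $w_e$ are bounded above, and they are at least $1/2$ on vertical edges and on even rows. Lemma 3.2(c) therefore gives, at interior nodes,

$$p_{i,j\pm1}\le C(p_{ij}+h^2)\qquad\text{if }q_{i-1,j}=0. \tag{18}$$

Since $p_{ij}>0$ implies $q_{ij}=0$, it also gives

$$p_{ij}\le C(p_{i+1,j}+h^2)\qquad\text{for $j$ even and }i\le n-2. \tag{19}$$

In the first sum of (17), (19) yields $W_e\le C(p_{i+1,j}+h^2)$.

A nonzero term of the second sum has $q_{i-1,j+1}=0$ or $q_{i,j+1}=0$. In the first case, we use (18) at $(i,j+1)$. In the second, we use (19) and then (18) at $(i+1,j+1)$. Either way, $W_e\le C(p_{i,j+1}+p_{i+1,j+1}+h^2)$.

Since $\alpha_j\ge(1-s)h/2$, the Cauchy–Schwarz inequality, (8) and (13) again give (16). □

We now return to the scheme of Sect. 2.

**Proposition 5.2** *The discrete pressures satisfy $\|p_h-p_{h/2}\|_{L^1(\Omega)}\le ChL^{3/2}$.*

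*Proof* Consider family X with $2n$ in place of $n$. At $s=0$, it is the scheme with step $h/2$. By Lemma 3.2, $(p(s),q(s))$ has a limit point as $s\to1$, and the energy bound forces $p_{2r-1,j}=p_{2r,j}$ in the limit.

Add the equations at $(2r-1,j)$ and $(2r,j)$, so that the flux on the shrinking edge cancels, and pass to the limit. The values on the even columns then solve exactly the problem of family Y with step $h$ and $s=0$.

Next, take a limit point in family Y as $s\to1$. The equations on odd rows reduce to $\Lambda p=0$. Eliminating these rows gives the scheme of Sect. 2 with step $h$, except that each vertical coefficient is the harmonic mean of the values of $k$ at distance $h/4$ from the edge midpoint.

This changes the coefficients by $O(h^2)$. By (3) and the energy bound, the resulting residual has $1$-norm $O(h)$. Thus (7) and Proposition 5.1 give
$$h^2\sum_{i,j}|(p_h-p_{h/2})(ih,jh)|\le ChL^{3/2}.$$
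Finally, by (3) and the energy bound, $p_{h/2}$ differs from its interpolant on the coarse grid by $O(h)$ in $L^1$. □

*Proof of Theorem 2.1* For any vectors $v,p,q$, with $v_h$ the piecewise linear interpolant of $v$, we have

$$v^{\mathrm T}(Ap-Bq-c)=\int_\Omega \Big(k_h\nabla p_h\cdot\nabla v_h+(q_h-H_h)\,\partial_xv_h\Big). \tag{20}$$

Here $k_h$ is a piecewise constant diagonal matrix, $H_h=H_{ij}$ on $T_{ij}$, and $|k_h-kI|+|H_h-H|\le Ch$.

*Existence.* By Lemma 3.2, along a subsequence $p_h$ converges weakly in $H^1_0$ and strongly in $L^2$, while $q_h$ converges weakly-$*$ in $L^\infty$. The limits are nonnegative and satisfy the equation, by (20). Also, $q_h=0$ for $x<a$.

On each triangle where $q_h>0$, the function $p_h$ vanishes at a vertex. Hence $\int p_hq_h\le Ch\|\nabla p_h\|_{L^1}\to0$, and the limit is a weak solution.

*Uniqueness and convergence.* Let $(p^*,q^*)$ be any weak solution. For this step, decrease $a$ so that $q^*=0$ for $x<2a$. Since $H-q^*$ is bounded, $p^*$ is continuous on $\overline\Omega$ [16, Theorem 8.29].

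Fix $\varepsilon>0$. Mollifying $\max\{p^*-t,0\}$ for small $t>0$, we obtain a smooth $\hat p\ge0$, compactly supported in $\{p^*>0\}$, with $\|\hat p-p^*\|_{H^1}\le\varepsilon$. Let $\tilde p$ be the vector of its nodal values, and let $\tilde q_{ij}$ be the mean of $q^*$ on $T_{ij}$. For small $h$, this pair is complementary. Subtracting the weak form of (1) from (20) gives
$$|v^{\mathrm T}(A\tilde p-B\tilde q-c)|\le(C\varepsilon+o(1))\|v\|_E\qquad\text{for all }v.$$

Take for $g$ in (9) the nodal values of a fixed function in $C_c^\infty(\Omega)$, with $\Theta$ as in (6). Lemmas 3.1 and 4.1 bound $\|\phi\|_E$ independently of $h$ and $\varepsilon$. Letting first $h\to0$ and then $\varepsilon\to0$ in (6), we find
$$\int_\Omega kg\,p_h\to\int_\Omega kg\,p^*.$$
Thus $p^*$ is unique and, by compactness, $p_h\to p^*$ in $L^2$. Equation (1) and the inlet condition then determine $q^*$.

*Estimates.* Summing Proposition 5.2 over the steps $h,h/2,h/4,\dots$ proves (i). Part (ii) follows from (i) and (7).

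For (iii), let $\chi$ be smooth, with $\chi(0)=0$ and $\chi(x)=1$ for $x\ge a/2$. The function
$$v(x,y)=-\chi(x)\int_x^1\gamma(t,y)\,dt$$
vanishes on $\partial\Omega$, and $\partial_xv=\gamma$ on the supports of $q_h$ and $q^*$. Test (1) with $v$ and (20) with its nodal values. We obtain
$$\int_\Omega\gamma\,(q_h-q^*)=\int_\Omega(p_h-p^*)\,\nabla\cdot(k\nabla v)+O(h\|\gamma\|_{C^2}),$$
and (i) completes the proof. □

## 6 Sharpness and Use with Splitting Methods

The power of $h$ in Theorem 2.1(i) cannot be increased under (A). Take $k=1$ and $H=1-x^2/2$. Then $q=0$ and $c_{ij}=h^2(ih-h/2)$, so $p_h$ is the linear finite element approximation of $p^*-h\tau/2$, where $\tau\in H_0^1(\Omega)$ solves $-\Delta\tau=1$. The standard $O(h^2)$ estimate in $L^2$ on a convex domain gives
$$\|p_h-p^*\|_{L^1}=\frac h2\|\tau\|_{L^1}+O(h^2).$$

The projected iterations of [4] produce a complementary pair after every sweep, so Theorem 2.1(ii) provides a stopping criterion for them. Once the residual of (2) has $1$-norm at most $h$, the computed pressure is within $O(h|\log h|^{3/2})$ of the exact one in $L^1$. The load $\int_\Omega p^*$ and its moments are then approximated to the same order.

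Part (ii) also covers other common choices of the right-hand side. If $H\in C^2(\overline\Omega)$, computing $c$ from the exact derivative or from central differences changes it by $O(h)$ in the $1$-norm, so the pressure estimate is unchanged.

## 7 Conclusions

Under assumption (A), we have proved that the pressure computed from the five-point upwind HLCP converges in $L^1$ with the optimal power of the mesh size, without any hypothesis on the free boundary. The proof combines the one-sided bound on the growth of the void with estimates for the transposed systems that are uniform in the active set.

We do not know whether the logarithmic factor is necessary. For the void variable, we have obtained the same rate only against smooth test functions. Discontinuous films, oblique sliding, cavitation at the inlet and nonzero boundary pressures are not covered.

## References

1. Elrod, H.G., Adams, M.L.: A computer program for cavitation and starvation problems. In: Cavitation and Related Phenomena in Lubrication, pp. 37–41. Mechanical Engineering Publications (1975)
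2. Giacopini, M., Fowell, M., Dini, D., Strozzi, A.: A mass-conserving complementarity formulation to study lubricant films in the presence of cavitation. J. Tribol. **132**, 041702 (2010)
3. Mezzadri, F., Galligani, E.: An inexact Newton method for solving complementarity problems in hydrodynamic lubrication. Calcolo **55**, 1 (2018)
4. Mezzadri, F., Galligani, E.: Splitting methods for a class of horizontal linear complementarity problems. J. Optim. Theory Appl. **180**, 500–517 (2019)
5. Alt, H.W.: Numerical solution of steady-state porous flow free boundary problems. Numer. Math. **36**, 73–98 (1980)
6. Pietra, P.: An up-wind finite element method for a filtration problem. RAIRO Anal. Numér. **16**, 463–481 (1982)
7. Schultz, M., Orgassa, H., Rom, M., Müller, S.: New interpretations of the Elrod–Adams cavitation model. Tribol. Int. **212**, 110967 (2025)
8. Karlsen, K.H., Risebro, N.H., Storrøsten, E.B.: $L^1$ error estimates for difference approximations of degenerate convection-diffusion equations. Math. Comp. **83**, 2717–2762 (2014)
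9. Karlsen, K.H., Risebro, N.H., Storrøsten, E.B.: On the convergence rate of finite difference methods for degenerate convection-diffusion equations in several space dimensions. ESAIM Math. Model. Numer. Anal. **50**, 499–539 (2016)
10. Tang, T., Teng, Z.H.: The sharpness of Kuznetsov's $O(\sqrt{\Delta x})$ $L^1$-error estimate for monotone difference schemes. Math. Comp. **64**, 581–589 (1995)
11. Baiocchi, C.: Su un problema di frontiera libera connesso a questioni di idraulica. Ann. Mat. Pura Appl. **92**, 107–127 (1972)
12. Nessyahu, H., Tadmor, E.: The convergence rate of approximate solutions for nonlinear scalar conservation laws. SIAM J. Numer. Anal. **29**, 1505–1519 (1992)
13. Evans, L.C.: Adjoint and compensated compactness methods for Hamilton–Jacobi PDE. Arch. Ration. Mech. Anal. **197**, 1053–1088 (2010)
14. Álvarez, S.J., Carrillo, J.: A free boundary problem in theory of lubrication. Comm. Partial Differential Equations **19**, 1743–1761 (1994)
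15. Sznajder, R., Gowda, M.S.: Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. **223–224**, 695–715 (1995)
16. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
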